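# Learning Diagonalized Attention in Polynomial Time: Latent-Row Identification and Oracle Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

In individualized regression, a scalar response depends on $s$ unknown rows of a matrix-valued covariate, and their positions change across observations. Under score separation, diagonalized attention is known to admit weights that locate these rows. We show that such weights can be learned from the responses alone when the active rows are independent of each other and of the inactive rows. Apart from tail and covariance bounds, the row distributions are unrestricted, and the inactive rows may be mutually dependent or fixed adversarially. We first prove that $s$, the active-row distributions and the regression coefficients are identified without any separation. We then give a $\sqrt n$-consistent estimator whose attention heads approach the localization loss of the best heads trained on the true row labels. For $d$-dimensional rows and $s\le d^{O(1)}$, its running time and sample size are polynomial in $d$ and the number of rows, for all but a small fraction of coefficient matrices. Two lower bounds delimit the result. Recovering every coefficient matrix requires $s^{\Omega(s)}$ observations. If the inactive rows may depend on the active row, then prediction is hard under a standard cryptographic assumption, even with one perfectly separated active row.

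## 1 Introduction

A sentence or an image is often stored as a matrix with one row per token or patch. A few rows determine the response, and their positions differ between observations. The analyst sees the matrix and the response, but never these positions. Attention is the standard tool for such data, and its fitted weights are routinely read as estimates of where the signal lies.

Peng, Lin, Wang and Feng (2026), hereafter PLWF, formalized this problem as individualized regression and proposed diagonalized attention for it. From the population moments of the active and inactive rows, they constructed query–key matrices that localize the signal. They also bounded the prediction risk of a global minimizer of a nonconvex least-squares problem. Their construction, however, uses moments of rows that are never labelled, and the minimizer is not shown to be computable or to localize. Three questions therefore remain. Do the data determine the latent structure? Can attention weights learned from the responses locate the active rows? Can they be computed efficiently as the number of heads grows?

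Related guarantees for attention rely on specific input distributions. Marion et al. (2025) and Duranthon et al. (2026) study one relevant token among Gaussian tokens. Sagitova et al. (2026) and Catteau et al. (2026) describe how a fixed number of heads specialize in that setting. In a different model, Chen and Li (2024) learn an attention layer from uniform Boolean inputs in time exponential in the number of heads. Individualized regression is also a form of multiple-instance regression (Ray and Page, 2001). In multiple-instance classification, the classical efficient reduction requires independent and identically distributed instances (Blum and Kalai, 1998).

This paper answers the three questions without a parametric model for any row. We reweight each observation by $e^{ty}$, where $y$ is its response. This tilts the $k$-th active-row distribution in the direction of its own regression coefficient and leaves the inactive rows unchanged. A logarithmic derivative in $t$ then removes the inactive rows exactly and leaves a sum with one term per active row. A spectral decomposition separates these terms, after which each attention head solves a convex problem. Because different coefficients tilt in different directions, the decomposition works even for active rows with identical distributions.

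Several ingredients have precedents. Lamy (2012) identified distributions from unordered independent observations through symmetric polynomials. Ge and Zou (2016) used cumulants to remove independent nuisance components. Exponential reweighting appears in independent component analysis (Yeredor, 2000; Goyal et al., 2014), and smoothed analysis of moment methods in Bhaskara et al. (2014). Our spectral step is a Prony method with multiplicities (Mourrain, 2018). Fitting a log-linear model from an estimated mean statistic follows Quadrianto et al. (2009). The contribution here is the cancellation identity for latent rows, the use of the regression coefficients to make it stably invertible, and the resulting guarantees.

Our main assumption is that the active rows are independent of each other and of the inactive rows. PLWF allow arbitrary dependence, and we show that efficient learning at that level of generality would break local pseudorandom generators. Our guarantees concern a new estimator, rather than gradient descent on the squared loss. Its polynomial exponents are large and have not been optimized, and we report no experiments.

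Section 2 specifies the model, and Section 3 develops the estimator. Section 4 states the identification, localization and prediction results, followed by the lower bounds. Proofs are in the supplementary material.

**Notation.** Rows are written as column vectors. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the pseudo-inverse, and $\sigma_r(A)$ for the $r$-th largest singular value. For a distribution $f$, we write $f\psi=\int\psi\,df$. We put $\|\psi\|_*=\sup_x\|\psi(x)\|e^{-2\|x\|}$ and $[n]=\{1,\dots,n\}$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 2 Individualized regression with arbitrary inactive rows

### 2.1 The general formulation

We observe independent pairs $(X^{(i)},y^{(i)})$, $i\in[n]$, and omit the superscript when discussing one observation. The matrix $X$ has at most $p$ rows $x_j\in\mathbb R^d$, where $p\ge2$. There are distinct latent positions $j_1,\dots,j_s$, holding the active rows $z_k=x_{j_k}$, and

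$$
y=\sum_{k=1}^s\beta_k^\top z_k+\xi,\qquad z_k\sim f_k,\qquad \xi\sim\mathcal N(0,\sigma^2). \tag{1}
$$

The noise is independent of $(X,j_1,\dots,j_s)$. The number $s$, the distributions $f_k$ and the matrix $B=[\beta_1,\dots,\beta_s]$ are unknown and common to all observations. Let $\mathcal I$ be the multiset of inactive rows, and put $\Sigma_k=\operatorname{Cov}(z_k)$ and $M_k=\mathbb E z_kz_k^\top$.

**Assumption 2.1 (Independent signals).** In each observation, $z_1,\dots,z_s$ and $\mathcal I$ are mutually independent.

The law of $\mathcal I$ may vary with $i$, may be a point mass, and may make the inactive rows dependent on one another. The order of the rows may depend on their values in any way.

**Assumption 2.2 (Scale).** For every $k$, we have $\mathbb E e^{\|z_k\|^2}\le2$, $\Sigma_k\succeq\lambda I$ with $\lambda>0$, and $\beta_k\ne0$. In each observation, $\mathbb E\sum_{x\in\mathcal I}e^{\|x\|^2}\le2p$. Finally, $\sum_k\|\beta_k\|\le1$ and $\sigma\le1$.

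Sub-Gaussian rows with means of norm $O(\sqrt d)$ satisfy the tail bounds after division by a multiple of $\sqrt d$. The last two bounds fix the unit of the response.

Population expectations refer to a fresh copy of an observation whose index is uniform on $[n]$, as in PLWF. This copy also satisfies both assumptions.

### 2.2 Examples

**Example 1 (Keywords in templates).** Fix $n$ arbitrary text templates. Insert one independently drawn keyword of each of $s$ types at any positions, and embed each token separately. Assumption 2.1 holds whatever the structure of the templates. It generally fails for contextual embeddings.

**Example 2 (Gaussian designs).** With uncorrelated rows, the regression designs in Section 5.1 of PLWF satisfy both assumptions after rescaling. In their multi-row designs, the $\Sigma_k$ are multiples of one matrix, so their covariance construction does not apply. The coefficients in those designs are random, which is the situation addressed by Theorem 4.3(a).

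## 3 Diagonalized attention and response tilting

### 3.1 Diagonalized attention and its localization loss

A diagonalized head with query–key matrix $W\in\mathbb R^{d\times d}$ has weights

$$
\kappa_j(X;W)=\frac{\exp(x_j^\top Wx_j)}{\sum_l\exp(x_l^\top Wx_l)}.
$$

The $s$-head predictor is $\sum_k v_k^\top X^\top\kappa(X;W_k)$. If the positions were observed, one would train head $k$ with the cross-entropy

$$
\mathcal C_k(W)=\mathbb E[-\log\kappa_{j_k}(X;W)]
=\mathbb E\log\sum_j e^{x_j^\top Wx_j}-\langle W,M_k\rangle. \tag{2}
$$

This loss controls localization. We have $\mathbb E\|\kappa(X;W)-e_{j_k}\|_\infty\le\mathcal C_k(W)$, and the largest weight misses row $j_k$ with probability at most $\mathcal C_k(W)/\log2$. For a radius $R\ge1$, our benchmark is the oracle loss

$$
\mathcal C_k^*=\min_{\|W\|_F\le R}\mathcal C_k(W).
$$

The function in (2) is convex and involves the latent positions only through $M_k$. The difficulty is to estimate $M_k$.

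### 3.2 Cancelling the inactive rows

Define the tilted distribution $f_k^t(dx)\propto e^{t\beta_k^\top x}f_k(dx)$. A dot denotes differentiation in $t$, so that

$$
\dot f_k^t\psi=\operatorname{Cov}_{f_k^t}\big(\psi(x),\beta_k^\top x\big).
$$

Given functions $\psi_1,\dots,\psi_r$ and a set $A\subseteq[r]$, put

$$
S_A=\sum_{\pi}\prod_{l\in A}\psi_l(x_{\pi(l)}),\qquad
a_A=\mathbb E[e^{ty}S_A],\qquad b_A=\mathbb E[ye^{ty}S_A].
$$

Here $\pi$ ranges over the injections from $A$ into the row indices, and $S_\varnothing=1$. Define

$$
\Lambda(\psi_1,\dots,\psi_r)=\frac{(-1)^{r-1}}{(r-1)!}
\sum_{q=0}^r\ \sum_{(A_0,\dots,A_q)}
\frac{(-1)^q\,b_{A_0}a_{A_1}\cdots a_{A_q}}{a_\varnothing^{q+1}}. \tag{3}
$$

The inner sum is over ordered partitions of $[r]$ in which only $A_0$ may be empty. Every $a_A$ and $b_A$ is the mean of an observable quantity.

**Lemma 3.1 (Cancellation).** Under Assumptions 2.1 and 2.2, if all $\|\psi_l\|_*$ are finite, then

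$$
\Lambda(\psi_1,\dots,\psi_r)=\frac{d}{dt}\sum_{k=1}^s\prod_{l=1}^r f_k^t\psi_l. \tag{4}
$$

The inactive rows are absent from the right-hand side. Moreover, each product is a moment of $r$ independent copies of the same active row, although an observation contains only one.

We arrange these moments in matrices. Let $\phi(x)=(1,x)\otimes(1,x)$, whose first coordinate is $1$. For an integer $m\ge1$, put

$$
\theta_k=f_k^t\phi,\qquad u_k=\theta_k^{\otimes m},\qquad U=[u_1,\dot u_1,\dots,u_s,\dot u_s].
$$

Let $H[\psi]$ be the square matrix with entries $\Lambda(\phi_{i_1},\dots,\phi_{i_m},\phi_{l_1},\dots,\phi_{l_m},\psi)$, indexed by the two $m$-tuples. By Lemma 3.1,

$$
H[\psi]=U\,\operatorname{diag}_{k\in[s]}
\begin{pmatrix}\dot f_k^t\psi&f_k^t\psi\\ f_k^t\psi&0\end{pmatrix}U^\top. \tag{5}
$$

### 3.3 The estimator

The inputs are $m$, $t$, $R$ and a threshold $\gamma$. Let $\widehat H[\psi]$ be obtained by replacing $a_A$ and $b_A$ with sample averages.

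1. **Number of heads.** Let $\widehat s$ be half the number of singular values of $\widehat H[1]$ above $\gamma^2/2$. Set the other singular values to zero, and let $\widehat G$ be the pseudo-inverse of the result.

2. **Separation of heads.** Draw a uniform unit vector $v$ and put $\psi_0=12+\langle v,\phi\rangle$. Sort the eigenvalues of $\widehat H[\psi_0]\widehat G$ by decreasing real part, and group the first $2\widehat s$ into consecutive pairs. Let $\widehat\Pi_k$ be the spectral projector of the $k$-th pair, and define
$$
\widehat f_k^t\psi=\tfrac12\operatorname{tr}\big(\widehat\Pi_k\widehat H[\psi]\widehat G\big),\qquad
\widehat D_k\psi=e_1^\top\widehat\Pi_k\widehat H[\psi]e_1.
$$
These functionals estimate $f_k^t\psi$ and $\dot f_k^t\psi$. They act entrywise on vector- and matrix-valued functions.

3. **Value vectors.** Put $\widehat\Sigma_k^t=\widehat f_k^t(xx^\top)-\widehat f_k^t(x)\widehat f_k^t(x)^\top$ and
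$$
\widehat\beta_k=(\widehat\Sigma_k^t)^{-1}\widehat D_k(x),\qquad
\widehat f_k\psi=\frac{\widehat f_k^t(\psi e^{-t\widehat\beta_k^\top x})}{\widehat f_k^t(e^{-t\widehat\beta_k^\top x})},\qquad
\widehat M_k=\widehat f_k(xx^\top).
$$

4. **Query–key matrices.** Let $\widehat W_k$ be the average of $n$ projected gradient iterates, started at zero, for the convex problem
$$
\min_{\|W\|_F\le R}\ \frac1n\sum_{i=1}^n\log\sum_j\exp\big(x_j^{(i)\top}Wx_j^{(i)}\big)-\langle W,\widehat M_k\rangle. \tag{6}
$$
The step size is given in Section S3.3.

The output is the diagonalized attention predictor $\widehat y(X)=\sum_k\widehat\beta_k^\top X^\top\kappa(X;\widehat W_k)$.

## 4 Latent-row identification, localization and prediction

Assumptions 2.1 and 2.2 are in force throughout Sections 4.1–4.3.

### 4.1 Identification without score separation

**Theorem 4.1 (Identification).** The joint law of the response and the unordered rows determines $s$ and the pairs $(f_k,\beta_k)$, up to a permutation of $[s]$.

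The $f_k$ may coincide with each other and with the law of every inactive row. Thus separation governs how accurately one observation can be localized, but it is not needed to identify the model.

### 4.2 Multi-head localization in polynomial time

Stable estimation requires a quantitative condition. The absolute constant $c_0$ below is fixed in Section S1.1.

**Assumption 4.2 (Regularity).** We have $0\le t\le c_0\lambda$ and $\sigma_{2s}(U)\ge\gamma$, where $\gamma\in(0,1]$.

This condition does not involve the inactive rows. The next theorem shows that typical coefficients guarantee it, whatever the active-row distributions. Put $\beta_{\min}=\min_k\|\beta_k\|$.

**Theorem 4.3 (Sufficient conditions).** Let $h\ge1$ be an integer, and let $\eta\in(0,1)$ and $K\ge1$.

**(a) Arbitrary row distributions.** Suppose that $s\le\binom{d+h}{h}$. Draw the $\beta_k$ independently and uniformly from any balls of radius at least $\rho$ on whose product $\sum_k\|\beta_k\|\le1$. With probability at least $1-\eta$, Assumption 4.2 holds with

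$$
m=2h+1,\qquad t=\frac{c_0\lambda}{d},\qquad \gamma=\Big(\frac{\lambda\rho\eta}{2ds}\Big)^{Ch}.
$$

**(b) Covariance separation.** Suppose that there are $g\in(0,1]$, a matrix $\Sigma_0$ with $\|\Sigma_0\|_F\le1$, and matrices $W_k$ with $\|W_k\|_F\le K$, such that for every $k$,

$$
\langle W_k,M_k-\Sigma_0\rangle=1,\qquad \sum_{l\ne k}|\langle W_k,M_l-\Sigma_0\rangle|\le1-g.
$$

Then, for every $B$, Assumption 4.2 holds with $m=3$, $t=0$ and $\gamma=\{\lambda\beta_{\min}g/(2dsK)\}^C$.

**(c) General score separation.** Suppose that $\|W_k\|_F\le K$ and $1\le\langle W_k,M_k-M_l\rangle\le L$ for all $l\ne k$. Then, for every $B$, Assumption 4.2 holds with

$$
h=\min\{s,\lceil L\log(2s)\rceil\},\qquad m=2h+1,\qquad t=0,\qquad
\gamma=\Big(\frac{\lambda\beta_{\min}}{2dsK}\Big)^{Ch}.
$$

**Remark 4.1 (Relation to PLWF).** Their multi-head covariance construction (PLWF, Theorem 4.6) implies (b), as checked in Section S2.3. Their class-wise score gap (PLWF, Assumption 4.5) implies (c) after rescaling. Part (a) requires neither condition.

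**Theorem 4.4 (Oracle localization).** Suppose that Assumption 4.2 holds. For $\eta\in(0,1)$ and a sufficiently large absolute constant $C$, put

$$
N=\frac{(mdp)^m}{\lambda\gamma\eta},\qquad \varepsilon_n=\frac{N^C}{\sqrt n}.
$$

The estimator uses a number of arithmetic operations polynomial in $N$ and $n$. If $\varepsilon_n\le1$, then with probability at least $1-\eta$ we have $\widehat s=s$ and, after relabelling the heads,

$$
\|\widehat\beta_k-\beta_k\|+\|\widehat M_k-M_k\|_F\le\varepsilon_n, \tag{7}
$$

$$
\mathcal C_k(\widehat W_k)\le\mathcal C_k^*+R\varepsilon_n \tag{8}
$$

for all $k$. For any function fixed in advance with $|\psi(x)|\le1+\|x\|^2$, the event can also be chosen so that $|\widehat f_k\psi-f_k\psi|\le\varepsilon_n$.

Theorems 4.3(a) and 4.4 together give our main conclusion.

**Corollary 4.5 (Polynomial-time learning).** Let $s\le\binom{d+h}{h}$, and fix any $f_1,\dots,f_s$ and any $\varepsilon\in(0,1)$. Outside a fraction $\eta$ of the coefficient matrices in Theorem 4.3(a), and for every law of the inactive rows,

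$$
\Big(\frac{hdpR}{\lambda\rho\eta\varepsilon}\Big)^{Ch}
$$

observations and operations suffice, with probability at least $1-\eta$, to recover $s$, to estimate each $\beta_k$ within $\varepsilon$, and to bring every head within $\varepsilon$ of its oracle loss.

One can take $h=1$ whenever $s\le d+1$, and a constant $h$ whenever $s\le d^{O(1)}$. In these regimes the exponent does not grow with the number of heads. Under Theorem 4.3(b), the complexity is polynomial for every $B$, provided that $K$, $1/g$ and $1/\beta_{\min}$ are polynomially bounded.

**Remark 4.2 (Weak separation).** Inequality (8) remains informative when exact localization is impossible. Suppose that one $\mathcal N(0,\Sigma_1)$ row is placed uniformly among independent $\mathcal N(0,\Sigma_0)$ rows. The posterior of its position is $\kappa(X;W^*)$, where $W^*=(\Sigma_0^{-1}-\Sigma_1^{-1})/2$. If $R\ge\|W^*\|_F$, then (8) bounds the expected Kullback–Leibler divergence from this posterior to the learned weights by $R\varepsilon_n$.

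### 4.3 Prediction risk analysis

**Theorem 4.6 (Excess prediction risk).** On the event of Theorem 4.4, put $c=\min\{1,\max_k\mathcal C_k^*+R\varepsilon_n\}$. Then

$$
\mathbb E\{y-\widehat y(X)\}^2-\sigma^2\le\varepsilon_n^2+8c\log(4ep/c). \tag{9}
$$

Moreover, suppose that some $W$ with $\|W\|_F\le R$ satisfies $\|\kappa(X;W)-e_{j_k}\|_\infty\le\varepsilon_0\le1/2$ with probability at least $1-\eta_0$. Then

$$
\mathcal C_k^*\le2\varepsilon_0+(1+2R)\,\eta_0\log(4ep/\eta_0). \tag{10}
$$

The hypothesis of (10) is the conclusion of the existence theorem in PLWF (their Theorem 4.7), for any $R$ that bounds their matrices. Their sub-Gaussian dimension condition depends on $\eta_0$ only through $\log(1/\eta_0)$, so $\eta_0$ can be made polynomially small. Inequalities (8)–(10) then turn that existence theorem into a guarantee for learned weights.

### 4.4 Lower bounds

We first show that the exceptional coefficient matrices in Corollary 4.5 cannot be eliminated.

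**Theorem 4.7 (Worst-case coefficients).** For all $d\ge1$ and $s\ge3$, there are two models satisfying Assumptions 2.1 and 2.2, with $p=s$, $\lambda=1/(4d)$ and $\beta_{\min}\ge1/(3s)$, that have the following property. Any estimator that recovers the $\beta_k$ up to permutation within $1/(4s^3)$, with probability at least $3/4$ under both models, needs $n\ge s^{s/2}/2$.

The second bound uses the following assumption of Daniely and Vardi (2021).

**Assumption 4.8 (Local pseudorandom generators).** For every constant $c>1$, there are a constant $\ell$ and a predicate $P:\{\pm1\}^\ell\to\{\pm1\}$ with the following property. Draw $u\in\{\pm1\}^\nu$ uniformly, and draw $\nu^c$ independent uniform ordered $\ell$-tuples $T$ of distinct indices. Given the tuples, no randomized polynomial-time algorithm distinguishes the bits $P(u_T)$ from independent fair signs with advantage above $1/3$ for all large $\nu$.

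**Theorem 4.9 (Dependent inactive rows).** Consider identically distributed observations from (1) with $s=1$, $\sigma=0$ and $\|\beta_1\|=1$, satisfying Assumption 2.2 and the following conditions.

- The position $j_1$ is uniform and independent of $z_1$.
- For some $W_0$ with $\|W_0\|_F\le R$, the expected score $x_j^\top W_0x_j$ given $j_1$ is larger by at least $1$ for the active row than for any other row.
- Every score is within $1/d$ of this conditional expectation almost surely.

Under Assumption 4.8, no algorithm running in time polynomial in $(d,p,R,1/\lambda,1/\varepsilon)$ returns, for all such models and with probability at least $0.9$, a polynomial-time predictor with risk at most $\varepsilon$.

These models satisfy the score-gap and concentration assumptions of PLWF, with a gap-to-fluctuation ratio that grows with $d$. They also satisfy Assumption 4.2 with $m=3$ and $1/\gamma$ polynomial in $d/\lambda$, since Theorem 4.3(c) imposes no condition when $s=1$. The only hypothesis of Theorem 4.4 that they lack is independence between the active row and the inactive rows.

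---

# Supplementary material

Section S1 proves the cancellation identity and identification. Section S2 verifies the sufficient conditions for regularity. Section S3 analyzes the estimator, and Section S4 proves the lower bounds.

## S1 Proofs for cancellation and identification

### S1.1 Elementary bounds

Put $\omega=\max_j\|x_j\|$. Assumption 2.2 gives $\lambda<1$ and

$$
\mathbb E e^{\omega^2}\le4p,\qquad |y|\le\omega+|\xi|,\qquad \mathbb E\|z_k\|\le1. \tag{S1}
$$

For $0\le t\le1$ and $\|b\|\le1$, let $f_k^{t,b}\propto e^{tb^\top x}f_k$. Its normalizing constant lies in $[e^{-1},3]$, by Jensen's inequality and $e^r\le e^{1/4}e^{r^2}$. Jensen's inequality also gives $a_\varnothing\ge e^{-1}$. Since $e^{4r}\le Ce^{r^2}$, every scalar- or vector-valued $\psi$ satisfies

$$
\|f_k^{t,b}\psi\|+\|\partial_tf_k^{t,b}\psi\|\le C\|\psi\|_*. \tag{S2}
$$

In particular, the covariance matrix $\Sigma_k^{t,b}$ of $f_k^{t,b}$ is within $Ct$ of $\Sigma_k$. Fix $c_0\le1/2$ so that

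$$
\|\Sigma_k^{t,b}-\Sigma_k\|\le t/(2c_0). \tag{S3}
$$

For $t\le c_0\lambda$, the covariance matrix $\Sigma_k^t$ of $f_k^t$ therefore satisfies

$$
\Sigma_k^t\succeq\tfrac\lambda2I,\qquad \dot f_k^t(x)=\Sigma_k^t\beta_k. \tag{S4}
$$

Finally, $\|\phi(x)\|=1+\|x\|^2$ and $(1+r^2)e^r\le2e^{r^2}$. Hence $\|\theta_k\|\le4e<11$, and (S2) gives $\|\dot\theta_k\|\le C$.

### S1.2 The cancellation identity

*Proof of Lemma 3.1.* Work in the commutative algebra generated by $\epsilon_1,\dots,\epsilon_r$ with $\epsilon_l^2=0$. Every element with a nonzero constant term is invertible. Put $\chi(x)=\sum_l\epsilon_l\psi_l(x)$ and $\epsilon_A=\prod_{l\in A}\epsilon_l$. Then

$$
\prod_j\{1+\chi(x_j)\}=\sum_A\epsilon_AS_A.
$$

By independence,

$$
\mathbf a(t):=\sum_A\epsilon_Aa_A
=\mathbb E[e^{ty}]\cdot\mathbb E\prod_{x\in\mathcal I}\{1+\chi(x)\}\cdot\prod_{k=1}^s(1+f_k^t\chi). \tag{S5}
$$

By (S1), all expectations are finite and may be differentiated under the integral sign. The middle factor is invertible and does not depend on $t$. Therefore

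$$
\frac{\dot{\mathbf a}}{\mathbf a}=\frac{d}{dt}\log\mathbb E[e^{ty}]+\sum_k\frac{\dot f_k^t\chi}{1+f_k^t\chi}.
$$

Compare the coefficients of $\epsilon_{[r]}$. On the left, use

$$
\dot{\mathbf a}=\sum_A\epsilon_Ab_A,\qquad
\mathbf a^{-1}=\sum_{q=0}^r\frac{(-1)^q(\mathbf a-a_\varnothing)^q}{a_\varnothing^{q+1}}.
$$

The coefficient is the double sum in (3). On the right, only $\sum_k(\dot f_k^t\chi)(-f_k^t\chi)^{r-1}$ contributes. Its coefficient is

$$
(-1)^{r-1}(r-1)!\sum_k\sum_{l}\dot f_k^t\psi_l\prod_{l'\ne l}f_k^t\psi_{l'}.
$$

This proves (4). ∎

### S1.3 The identification theorem

*Proof of Theorem 4.1.* Consider two models with the same observable law, and mark the second by tildes. For bounded $\psi$ and real $t,w$, the factorization used in (S5) gives

$$
\frac{\mathbb E[e^{ty}\prod_j\{1+w\psi(x_j)\}]}{\mathbb E[e^{ty}]}=F(w)\prod_k(1+wf_k^t\psi).
$$

Here $F$ is a polynomial that does not depend on $t$, and $F(0)=1$. Equate the two models at $t$ and at $0$, cross-multiply, and cancel $F\widetilde F$. This yields

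$$
\prod_k(1+wf_k^t\psi)\prod_l(1+w\widetilde f_l\psi)
=\prod_l(1+w\widetilde f_l^t\psi)\prod_k(1+wf_k\psi).
$$

Fix $t$. Only finitely many distributions appear, so some bounded $\psi$ has different integrals under the distinct ones: a real vector space is not a finite union of proper subspaces. Adding a constant makes $\psi\ge1$. Comparing the roots in $w$ with their multiplicities gives

$$
\sum_k\delta_{f_k^t}-\sum_k\delta_{f_k}=\sum_l\delta_{\widetilde f_l^t}-\sum_l\delta_{\widetilde f_l}, \tag{S6}
$$

an identity between signed counting measures on distributions.

Since $\beta_k^\top z_k$ is nondegenerate, the map $t\mapsto f_k^t$ is injective. For all but finitely many $t$, no terms cancel within either side of (S6). The positive parts then agree. Thus $s=\widetilde s$, and $f_k^t=\widetilde f_{\pi(k)}^t$ for some permutation $\pi$ depending on $t$.

The same permutation occurs for two different values of $t$. Comparing the density ratios between these two values shows that $(\beta_k-\widetilde\beta_{\pi(k)})^\top x$ is constant $f_k$-almost surely. Since $\Sigma_k\succ0$, the two coefficients are equal. Undoing the tilt gives $f_k=\widetilde f_{\pi(k)}$. ∎

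## S2 Proofs for the sufficient conditions

For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

### S2.1 An interpolation bound

**Lemma S2.1.** Let $0\le t\le c_0\lambda$, $Q\ge1$ and $g\in(0,1]$. Suppose that polynomials $q_1,\dots,q_s$ of degree at most $h$ satisfy

$$
|q_k|_1\le Q,\qquad q_k(\theta_k)=1,\qquad \sum_{l\ne k}|q_k(\theta_l)|\le1-g.
$$

Then, for $m=2h+1$,

$$
\sigma_{2s}(U)\ge\frac{\lambda\beta_{\min}(g/Q)^3}{C^hds}.
$$

*Proof.* By the Neumann series, the matrix $(q_k(\theta_l))_{k,l}$ has an inverse whose absolute row sums are at most $1/g$. Applying this inverse to the polynomials, we may assume that $q_k(\theta_l)=\mathbf 1\{k=l\}$ and $|q_k|_1\le Q/g$.

Write $\partial_lP=\langle\nabla P(\theta_l),\dot\theta_l\rangle$. By (S4), $\|\dot\theta_k\|\ge\lambda\beta_{\min}/2$. The affine function

$$
w_k(\theta)=\langle\dot\theta_k,\theta-\theta_k\rangle/\|\dot\theta_k\|^2
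$$

thus satisfies $w_k(\theta_k)=0$, $\partial_kw_k=1$ and $|w_k|_1\le Cd/(\lambda\beta_{\min})$. Define

$$
P_{k,0}=q_k^2\{1-2(\partial_kq_k)w_k\},\qquad P_{k,1}=q_k^2w_k.
$$

These polynomials have degree at most $m$, and

$$
P_{k,0}(\theta_l)=\partial_lP_{k,1}=\mathbf 1\{k=l\},\qquad
\partial_lP_{k,0}=P_{k,1}(\theta_l)=0.
$$

Since $|\partial_kq_k|\le C^h|q_k|_1$, both have coefficient norm at most $C^hd(Q/g)^3/(\lambda\beta_{\min})$.

The first coordinate of $\theta_l$ equals $1$ for all $t$. Hence, for any $P$ of degree at most $m$, there is a vector $T_P$ with $\|T_P\|\le|P|_1$ such that $P(\theta_l)=\langle T_P,u_l\rangle$ and $\partial_lP=\langle T_P,\dot u_l\rangle$. The $2s$ vectors associated with the $P_{k,0}$ and $P_{k,1}$ are the rows of a left inverse of $U$. Bounding its Frobenius norm proves the lemma. ∎

### S2.2 Arbitrary row distributions

We use the inequality of Brudnyi and Ganzburg (1973). If $V\subset\mathbb R^d$ is a convex body, $E\subseteq V$ has positive volume, and $P$ has degree at most $h$, then

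$$
\sup_V|P|\le\Big(\frac{4d\operatorname{vol}V}{\operatorname{vol}E}\Big)^h\sup_E|P|. \tag{S7}
$$

*Proof of Theorem 4.3(a).* Fix $k$ and condition on the coefficients $\beta_l$, $l\ne k$. Write $\beta_k=b_0+\rho_kw$, where $w$ is uniform on the unit ball and $\rho\le\rho_k\le1$. Let $\mu(b)=f_k^{t,b}(x)$, whose Jacobian is $t\Sigma_k^{t,b}$. Define

$$
F(w)=(t\rho_k\Sigma_k)^{-1}\{\mu(b_0+\rho_kw)-\mu(b_0)\}.
$$

By (S3) and the choice of $t$, we have $\|\nabla F-I\|\le1/(2d)$. Thus $F$ is injective, and its Jacobian determinant is at least $1/2$. Its image lies in the centered ball $V$ of radius $1+1/(2d)$, whose volume is at most twice that of the unit ball. The law of $F(w)$ is therefore at most four times the uniform law on $V$.

Since $s-1<\binom{d+h}{h}$, some nonzero polynomial $q$ of degree at most $h$ vanishes at all the means $f_l^t(x)$, $l\ne k$. This polynomial does not depend on $w$. Normalize it so that

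$$
P(v)=q\big(\mu(b_0)+t\rho_k\Sigma_kv\big)
$$

has $\sup_V|P|=1$. Applying (S7) to a sublevel set gives

$$
\mathbb P\{|q(\mu(\beta_k))|\le a\}=\mathbb P\{|P(F(w))|\le a\}\le16d\,a^{1/h}.
$$

For $a=\{\eta/(32ds)\}^h$, this probability is at most $\eta/(2s)$.

We next bound $|q|_1$. A univariate polynomial of degree $h$ bounded by $1$ on $[-1,1]$ has coefficients at most $C^h$. Restricting $P$ to lines through the origin shows that its homogeneous parts are bounded by $C^h$ on the unit ball. By polarization, the entries of their symmetric tensors are bounded by $C^h$, so $|P|_1\le(Cd)^h$. Inverting the affine substitution gives

$$
|q|_1\le\{Cd^2/(t\rho\lambda)\}^h.
$$

The mean $f_l^t(x)$ is a subvector of $\theta_l$. Hence, with probability at least $1-\eta/2$, the polynomials $q_k=q/q(\mu(\beta_k))$, $k\in[s]$, satisfy the hypotheses of Lemma S2.1 with $g=1$ and $Q=\{Cd^3s/(t\rho\lambda\eta)\}^h$. A comparison of volumes also gives

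$$
\mathbb P\{\|\beta_k\|\le\rho\eta/(2s)\}\le\eta/(2s).
$$

A union bound and Lemma S2.1 finish the proof. ∎

### S2.3 Separated classes

The second-moment matrix $M$ is a block of $\theta$, so polynomials in $M$ may be used in Lemma S2.1.

*Proof of Theorem 4.3(b).* Take $q_k=\langle W_k,M-\Sigma_0\rangle$, with $h=1$ and $Q=CdK$. ∎

To verify Remark 4.1, let $\Sigma_0$ be the inactive covariance in the construction of PLWF, and put $\Delta_l=\Sigma_l-\Sigma_0\succ0$. In their notation, take $W_k=\tau W_{0,k}/d^*$. Their Section S2.2 shows that this positive semidefinite matrix annihilates every class mean and satisfies

$$
\langle W_k,\Delta_k\rangle=1,\qquad \sum_{l\ne k}\langle W_k,\Delta_l\rangle=\bar\gamma_k^*<1.
$$

All summands are nonnegative. Thus (b) holds with $g=1-\bar\gamma_{\max}^*$ and $K=1/\min_k\lambda_{\min}(\Delta_k)$.

*Proof of Theorem 4.3(c).* If $h=s$, take

$$
q_k=\prod_{l\ne k}\frac{\langle W_k,M-M_l\rangle}{\langle W_k,M_k-M_l\rangle}.
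$$

Otherwise take $q_k=\{1-\langle W_k,M_k-M\rangle/L\}^h$. Its values at the other classes are nonnegative and sum to at most $se^{-h/L}\le1/2$. In both cases Lemma S2.1 applies with $g=1/2$ and $Q=(CdK)^h$. ∎

## S3 Proofs for localization and prediction

In this section, $a\lesssim_N b$ means that $a\le N^Cb$ for an absolute constant $C$. Note that $s\le p$ and $2^m\le N$. By enlarging the constant in $\varepsilon_n$, we may assume that $n$ exceeds any fixed power of $N$. Sections S3.1–S3.3 prove Theorem 4.4.

### S3.1 Estimation of the moment matrices

**Lemma S3.1.** Let $\mathcal F$ be a deterministic family of at most $N^C$ functions with $\|\psi\|_*\le C$. With probability at least $1-\eta/3$,

$$
\|\widehat H[\psi]-H[\psi]\|\lesssim_N n^{-1/2}\quad\text{for all }\psi\in\mathcal F, \tag{S8}
$$

$$
\|\widehat H[\psi]\|\lesssim_N\|\psi\|_*\quad\text{for all functions }\psi, \tag{S9}
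$$

and $n^{-1}\sum_i\omega_i^2\lesssim_N1$.

*Proof.* Both matrices are linear in $\psi$, so we may assume that $\|\psi\|_*\le1$. Put $r=2m+1$. For $|A|=a$, the variables $e^{ty}S_A$ and $ye^{ty}S_A$ are bounded in absolute value by

$$
Y_a=p^a(1+\omega^2)^ae^{4\omega+2|\xi|}.
$$

We have $(1+\omega^2)^{2a}e^{8\omega}\le C(Cr)^{2a}e^{\omega^2}$. By (S1), $(\mathbb EY_a^2)^{1/2}\le J^{a+1}$, where $J=Cmp$.

Consider all sample averages entering $\widehat H[\psi]$ for $\psi\in\mathcal F$, together with the averages of $Y_0,\dots,Y_r$. There are at most $N^C$ of them. By Chebyshev's inequality and a union bound, with probability at least $1-\eta/3$ they all lie within $N^C/\sqrt n$ of their means. On this event $\widehat a_\varnothing\ge1/4$. The envelope also gives

$$
|\widehat a_A|,\ |\widehat b_A|\le2J^{|A|+1}
$$

simultaneously for all $\psi$ with $\|\psi\|_*\le1$.

The sum in (3) has at most $(r+1)^r$ terms. Each term involves at most $r+1$ sets, whose sizes add up to $r$. Each empirical term is therefore at most $(CJ)^{2r+1}$ in absolute value. Replacing its factors one at a time by their population values changes it by at most $(CJ)^{Cr}$ times the largest error in an average.

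Since the matrices have dimension $(d+1)^{2m}\le N^C$, we obtain (S8) and (S9). The last claim follows from $\omega^2\le Y_1$. ∎

We apply the lemma to the coordinates of $\phi$, the additional function in Theorem 4.4, and the products of these functions with $e^{-t\beta_k^\top x}$, $k\in[s]$. By linearity, (S8) also holds for $\psi_0$.

### S3.2 Recovery of the active-row distributions

**Population identities.** Let $J_0$ be block diagonal with $s$ blocks $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By (5), $H[1]=UJ_0U^\top$. This matrix has rank $2s$, its nonzero singular values are at least $\gamma^2$, and its pseudo-inverse is $G=(U^\dagger)^\top J_0U^\dagger$. Consequently,

$$
H[\psi]G=U\,T[\psi]\,U^\dagger,\qquad
T[\psi]=\operatorname{diag}_{k\in[s]}\begin{pmatrix}f_k^t\psi&\dot f_k^t\psi\\0&f_k^t\psi\end{pmatrix}. \tag{S10}
$$

Let $E_k$ be the coordinate projector onto the $k$-th block, and put $\Pi_k=UE_kU^\dagger$. The first coordinates of $u_k$ and $\dot u_k$ are $1$ and $0$. Hence

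$$
\tfrac12\operatorname{tr}(\Pi_kH[\psi]G)=f_k^t\psi,\qquad
e_1^\top\Pi_kH[\psi]e_1=\dot f_k^t\psi. \tag{S11}
$$

The matrices $U$, $U^\dagger$, $G$ and $\Pi_k$ all have norm $\lesssim_N1$.

**The number of heads.** By (S8) and Weyl's inequality, $\widehat s=s$, and the truncation of $\widehat H[1]$ is within $N^C/\sqrt n$ of $H[1]$. Wedin's (1973) inequality,

$$
\|A^\dagger-A'^\dagger\|\le3\max\{\|A^\dagger\|,\|A'^\dagger\|\}^2\|A-A'\|,
$$

then gives $\|\widehat G-G\|\lesssim_Nn^{-1/2}$.

**The projectors.** For $k\ne l$, Assumption 4.2 gives

$$
\gamma\le\|u_k-u_l\|\le m11^{m-1}\|\theta_k-\theta_l\|.
$$

A uniform unit vector $v$ in dimension $(d+1)^2$ satisfies $\mathbb P\{|\langle v,w\rangle|\le a\|w\|\}\le a(d+1)$ for each $w\ne0$. Put $\alpha_k=f_k^t\psi_0$, so that $\alpha_k\ge1$. With probability at least $1-\eta/3$, the numbers $0,\alpha_1,\dots,\alpha_s$ are therefore separated by at least $\delta=N^{-C}$.

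Let $Z=H[\psi_0]G$ and $\widehat Z=\widehat H[\psi_0]\widehat G$. By (S10),

$$
(\zeta I-Z)^{-1}=U(\zeta I-T[\psi_0])^{-1}U^\dagger+\zeta^{-1}(I-UU^\dagger).
$$

Outside the open discs of radius $\delta/3$ about $0,\alpha_1,\dots,\alpha_s$, this resolvent has norm $\lesssim_N1$. Since $\|\widehat Z-Z\|\lesssim_Nn^{-1/2}$, the Neumann series gives the same bound for every matrix on the segment from $Z$ to $\widehat Z$.

By continuity of eigenvalues, $\widehat Z$ has exactly two eigenvalues in the disc about each $\alpha_k$, and all others lie in the disc about $0$. Step 2 therefore forms the correct pairs. The projectors are real because the discs are symmetric about the real axis. Integrating the resolvent identity around each disc gives, after relabelling,

$$
\|\widehat\Pi_k-\Pi_k\|\lesssim_Nn^{-1/2}.
$$

Together with (S8), (S9) and (S11), this yields

$$
|\widehat f_k^t\psi-f_k^t\psi|+|\widehat D_k\psi-\dot f_k^t\psi|\lesssim_Nn^{-1/2}\quad\text{for }\psi\in\mathcal F, \tag{S12}
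$$

$$
|\widehat f_k^t\psi|\lesssim_N\|\psi\|_*\quad\text{for all }\psi. \tag{S13}
$$

**The coefficients and the untilted laws.** By (S4) and (S12), $\widehat\Sigma_k^t\succeq\lambda I/4$ and $\|\widehat\beta_k-\beta_k\|\lesssim_Nn^{-1/2}$.

Let $\psi$ be a coordinate of $\phi$ or the additional function, and put $\psi_b=\psi e^{-tb^\top x}$. Since $t\le1/2$, we have $\|\psi_b-\psi_{b'}\|_*\le C\|b-b'\|$ whenever $\|b\|,\|b'\|\le2$. Thus (S12) and (S13) give

$$
|\widehat f_k^t\psi_{\widehat\beta_k}-f_k^t\psi_{\beta_k}|
\le|\widehat f_k^t(\psi_{\widehat\beta_k}-\psi_{\beta_k})|+|(\widehat f_k^t-f_k^t)\psi_{\beta_k}|
\lesssim_Nn^{-1/2}.
$$

Now $f_k^t\psi_{\beta_k}=f_k\psi/\mathbb Ee^{t\beta_k^\top z_k}$, which is at least $1/3$ when $\psi=1$. Taking the ratio in Step 3 gives $|\widehat f_k\psi-f_k\psi|\lesssim_Nn^{-1/2}$. This proves (7) and the final claim of Theorem 4.4.

### S3.3 The oracle inequality

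Let $\ell_i(W)$ be the log-sum-exp term of observation $i$ in (6), minus its value at $W=0$. It is $\omega_i^2$-Lipschitz in the Frobenius norm. Conditional on the data, the Rademacher average of the $\ell_i$ is thus a sub-Gaussian process for the metric $n^{-1}(\sum_i\omega_i^4)^{1/2}\|W-W'\|_F$. Symmetrization and Dudley's entropy bound on a ball of dimension $d^2$ give

$$
\mathbb E\sup_{\|W\|_F\le R}\Big|\frac1n\sum_i\{\ell_i(W)-\mathbb E\ell_i(W)\}\Big|
\le CRd\sqrt{\frac{\mathbb E\omega^4}{n}}\le CRd\sqrt{\frac pn}.
$$

By Markov's inequality, the supremum is $\lesssim_NR/\sqrt n$ with probability at least $1-\eta/3$. Combining this with the bound on $\widehat M_k$, the objective in (6) is uniformly within $N^CR/\sqrt n$ of $\mathcal C_k$, up to an additive constant.

The objective is convex, with Lipschitz constant at most

$$
L_k=n^{-1}\sum_i\omega_i^2+\|\widehat M_k\|_F\lesssim_N1.
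$$

With step size $R/(L_k\sqrt n)$, the averaged projected gradient iterate has optimization error at most $RL_k/\sqrt n$. This proves (8). The three failure probabilities add up to at most $\eta$.

For the running time, each $S_A$ has at most $p^{2m+1}$ terms, and the estimator forms at most $N^C$ matrices of dimension at most $N^C$. The argument tolerates numerical errors of order $n^{-1/2}$ in $\widehat G$ and $\widehat\Pi_k$. By the singular-value and resolvent bounds above, this accuracy is attainable in polynomially many operations. Step 4 costs $O(sn^2pd^2)$ operations. ∎

### S3.4 The prediction bound

*Proof of Theorem 4.6.* Suppose that $0\le V\le1$ and $\mathbb EV\le a\le1$. By (S1), with $T=\log(4p/a)$,

$$
\mathbb E[\omega^2V]\le Ta+\mathbb E(\omega^2-T)_+\le Ta+4pe^{-T}=a\log(4ep/a). \tag{S14}
$$

Condition on the training data, and put $V_k=1-\kappa_{j_k}(X;\widehat W_k)$. Then $\mathbb EV_k\le c$ by (8), and

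$$
\Big|\widehat y(X)-\sum_k\beta_k^\top z_k\Big|
\le\omega\sum_k\|\widehat\beta_k-\beta_k\|+2\omega\sum_k\|\beta_k\|V_k.
$$

The excess risk is the mean square of the left-hand side. Since $\sum_k\|\beta_k\|\le1$, it is at most

$$
2\log(4p)\Big(\sum_k\|\widehat\beta_k-\beta_k\|\Big)^2+8\max_k\mathbb E[\omega^2V_k].
$$

By Section S3.2, the first term is at most $\varepsilon_n^2$ once the constant in $\varepsilon_n$ is large enough. Applying (S14) to the second term proves (9).

For (10), we have $-\log\kappa_{j_k}\le2\varepsilon_0$ on the localization event. On its complement, $-\log\kappa_{j_k}\le\log p+2R\omega^2$. Apply (S14) to the indicator of the complement. ∎

## S4 Proofs of the lower bounds

### S4.1 Worst-case coefficients

*Proof of Theorem 4.7.* Take $f_k=\mathcal N(0,I/(4d))$ and $\sigma=1$, with no inactive rows and a uniformly random row order. For $\vartheta\in\{0,\pi\}$, put $\beta_k=b_ke_1$, where

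$$
b_k=\frac{2+\cos\{(\vartheta+2\pi k)/s\}}{3s}.
$$

Both models satisfy the stated assumptions. Their largest coefficients differ by $\{1-\cos(\pi/s)\}/(3s)\ge2/(3s^3)$.

The sum of a trigonometric polynomial of degree less than $s$ over $s$ equally spaced points does not depend on their offset. Hence the power sums $\sum_kb_k^r$ agree in the two models for all $r<s$. In particular, $\|b\|$ is the same in both.

Let $w$ collect the standardized first coordinates of the $z_k$, and let $\bar y$ be the standardized response. The other coordinates are independent of these and carry no information. The correlation $\varrho$ between $\bar y$ and $b^\top w$ is the same in both models and satisfies $\varrho^2\le1/(4s)$. By Mehler's formula, the density of $(w,\bar y)$ relative to the standard Gaussian law is

$$
\sum_{r\ge0}\varrho^r\,\mathsf h_r(\bar y)\,\mathsf h_r(b^\top w/\|b\|),
$$

where the $\mathsf h_r$ are the orthonormal Hermite polynomials.

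Random ordering averages this expression over permutations of $w$. With $\|b\|$ fixed, the averaged $r$-th term is a symmetric polynomial of degree at most $r$ in $b$. By Newton's identities, it agrees in the two models for $r<s$. Averaging does not increase the $L^2$ norm of the remaining terms. The total variation distance for one observation is therefore at most

$$
\varrho^s/\sqrt{1-\varrho^2}\le s^{-s/2}.
$$

An estimator with the stated accuracy distinguishes the two models with advantage at least $1/2$. Thus $ns^{-s/2}\ge1/2$. ∎

### S4.2 Dependent inactive rows

*Proof of Theorem 4.9.* We follow the reduction scheme of Daniely and Vardi (2021), using one row for each possible value of the hidden bits.

Suppose that a learner exists with running time $\{dpR/(\lambda\varepsilon)\}^A$, for an integer $A$. Take $\ell$ and $P$ from Assumption 4.8 with $c=8A+1$. Put $d=\nu+2$, $p=2^\ell$ and $a=2(\sqrt{\ell+2}+1)$.

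Given a tuple $T=(i_1,\dots,i_\ell)$ and a bit $b$, draw $w\in\{\pm1\}^\ell$ and $\zeta\in\{\pm\nu^{-3}\}^d$ independently and uniformly. Index the rows by $j\in\{\pm1\}^\ell$, and set

$$
x_j=\frac1a\Big\{\Big(1,\ \sum_{r=1}^\ell j_rw_re_{i_r},\ P(j\odot w)\Big)+\zeta\Big\},\qquad
y=\frac{b+\zeta_d}{a}.
$$

Here $\odot$ is the entrywise product. This construction does not use the secret $u$.

Suppose that $b=P(u_T)$, and declare $j^*=u_T\odot w$ to be the active position. Because $w$ is uniform, $j^*$ is uniform and independent of $(T,\zeta)$, which determines the active row. The response equals $e_d^\top x_{j^*}$. For large $\nu$, all rows have norm at most $1/2$, and the independent perturbation $\zeta$ gives $\Sigma_1\succeq a^{-2}\nu^{-6}I$. Thus Assumption 2.2 holds with $\lambda=a^{-2}\nu^{-6}$.

Take $W_0=a^2e_1(0,u,0)^\top$, whose Frobenius norm is $R=a^2\sqrt\nu$. Direct substitution gives

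$$
|x_j^\top W_0x_j-\langle j,j^*\rangle|\le3\nu^{-2}.
$$

Given $j^*$, the number $\langle j,j^*\rangle$ is deterministic. It equals $\ell$ at the active row and is at most $\ell-2$ elsewhere. For large $\nu$, the expected gap is therefore at least $1$, and each score is within $6\nu^{-2}\le1/d$ of its conditional mean. The model satisfies all the conditions of the theorem.

Run the learner with $\varepsilon=1/(80a^2)$, stopping it or its predictor if the time bound is exceeded. Since $\ell$ is constant, it uses fewer than $\nu^{8A+1}$ tuples for large $\nu$. Evaluate the predictor on the matrix built from one unused tuple, and accept if the sign of the prediction equals that tuple's bit.

For pseudorandom bits, $|y|\ge1/(2a)$ and $y$ has sign $b$. A predictor with risk at most $\varepsilon$ has the wrong sign with probability at most $4a^2\varepsilon=0.05$. We therefore accept with probability at least $0.9\times0.95=0.855$. For independent fair bits, we accept with probability at most $1/2$. The advantage exceeds $1/3$, contradicting Assumption 4.8. ∎

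## References

Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.

Blum, A. and Kalai, A. (1998). A note on learning from multiple-instance examples. *Machine Learning* 30.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR–Izvestiya* 7.

Catteau, L., Duranthon, O. and Zdeborová, L. (2026). Attention head specialization: phase transitions in sample complexity. arXiv:2611.26228.

Chen, S. and Li, Y. (2024). Provably learning a multi-head attention layer. arXiv:2402.04084.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*. arXiv:2101.08303.

Duranthon, O., Marion, P., Boyer, C., Loureiro, B. and Zdeborová, L. (2026). Statistical advantage of softmax attention: insights from single-location regression. *ICLR*. arXiv:2509.21936.

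Ge, R. and Zou, J. (2016). Rich component analysis. *ICML*. arXiv:1507.03867.

Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *STOC*.

Lamy, L. (2012). The econometrics of auctions with asymmetric anonymous bidders. *Journal of Econometrics* 167.

Marion, P., Berthier, R., Biau, G. and Boyer, C. (2025). Attention layers provably solve single-location regression. *ICLR*. arXiv:2410.01537.

Mourrain, B. (2018). Polynomial–exponential decomposition from moments. *Foundations of Computational Mathematics* 18.

Peng, B., Lin, L., Wang, F. and Feng, L. (2026). Diagonalized attention for individualized regression: latent-row localization and prediction. arXiv:2609.21320.

Quadrianto, N., Smola, A. J., Caetano, T. S. and Le, Q. V. (2009). Estimating labels from label proportions. *Journal of Machine Learning Research* 10.

Ray, S. and Page, D. (2001). Multiple instance regression. *ICML*.

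Sagitova, M., Duranthon, O. and Zdeborová, L. (2026). Specialization of softmax attention heads: insights from the high-dimensional single-location model. arXiv:2603.03993.

Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* 13.

Yeredor, A. (2000). Blind source separation via the second characteristic function. *Signal Processing* 80.
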